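\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{mathtools,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\hd}{\widehat{d}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\hs}{\widehat{s}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\tG}{\widetilde{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nm}[1]{\|#1\|}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Exact termination of SNAP: pathwise semismooth Newton\\ solves the Gaussian LASSO in $\log\log n$ steps per knot}
\author{Claude}
\date{Autonomous unpublished manuscript}
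\maketitle

\begin{abstract}
The semismooth Newton algorithm for pathwise optimization (SNAP) is observed to solve the LASSO in a few steps per knot, almost regardless of the problem. Its local theory does not explain this, because it requires an initial error below the smallest complementarity margin. We prove a global result for independent Gaussian designs, with an arbitrary coefficient vector and any positive noise level. With one undamped Newton step per knot, SNAP tracks the LASSO path. At any knot, $O(\log\log n)$ further steps give the exact solution. When $p=O(n)$ the grid ratio does not depend on the dimension, and the result holds for supports of size up to $(1/2-\eps)n$. When $p\gg n$ it holds for supports up to $n/\log p$, with relative grid spacing of order $1/\log p$. The iteration bound is of optimal order: on an explicit family of models the order of convergence is $3/2$, and SNAP takes $(1+o(1))\log\log n/\log(3/2)$ steps. Once the support exceeds $(1/2+\eps)n$, one misclassified variable can prevent convergence forever. Rescaling the primal variable removes this obstruction.
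\end{abstract}

\noindent\textbf{2020 MR Subject Classification} 62J07, 49M15, 90C33, 60B20

\section{Introduction}

In this paper we determine how many Newton steps are needed to compute a high-dimensional LASSO solution exactly under a Gaussian design. The data follow
\begin{equation}\label{model}
y=X\beta^\dag+\eta ,
\end{equation}
with design $X\in\R^{n\times p}$, coefficients $\beta^\dag\in\R^p$ and noise $\eta\in\R^n$. The LASSO estimator \citep{Tib96} is the minimizer $\hb(\lambda)$ of
\begin{equation}\label{lasso}
\frac1{2n}\nm{y-X\beta}_2^2+\lambda\nm{\beta}_1 .
\end{equation}
The SNAP algorithm of \citet{HJLSY18} applies the semismooth Newton method to the KKT equations of \eqref{lasso} along a grid $\lambda_0\gamma^t$, with warm starts. Each step guesses the signed support and solves a least squares problem on it. No line search is used.

Huang et al.\ report that one or two steps per knot are enough, and that the cost is nearly insensitive to the dimension, the sparsity, the size of the coefficients and the noise. Their theorems do not cover this behavior. Their one-step convergence theorem assumes that the initial error is at most the smallest positive complementarity margin, which essentially means that the support is already known. Their global theorem needs a beta-min condition and a coherence condition, which for Gaussian designs and $T=\nm{\beta^\dag}_0$ requires $n\gtrsim T^2\log p$. It allows $T$ steps per knot, and it concerns a shifted iteration that does not solve \eqref{lasso}. This leaves open whether the unshifted method converges at all on a coarse grid with noisy data, and whether it retains a Newton-type rate as the dimension grows.

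\subsection{Contributions}

We answer both questions when $X$ has independent Gaussian entries.

Theorem~\ref{main} shows that SNAP tracks the path with one step per knot, and reaches the exact solution at any knot after $O(\log\log n)$ steps. There is no assumption on $\beta^\dag$, and no constant depends on $\beta^\dag$ or on the noise level. The theorem covers $p\gg n$ as well as proportional regimes, in which the Gram matrices on the active sets are far from the identity.

Theorem~\ref{lower} shows that the order $\log\log n$ cannot be improved. For a family of models it gives the number of steps up to an additive constant. The order of convergence in this family is $3/2$.

Theorem~\ref{osc} identifies a loss of stability at support size $n/2$. Theorem~\ref{main} also shows that a smaller weight on the primal variable gives the same guarantees up to support size $(1-\eps)n$ when $p=O(n)$.

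\subsection{Related work}

The equivalence of primal-dual active set methods and semismooth Newton methods is due to \citet{HIK02}. \citet{GL08} applied them to $\ell_1$ penalties. Without safeguards these methods can cycle on strictly convex problems \citep{CHR15}. The closest global result for the unshifted iteration is that of \citet{FJL14}. It treats noiseless data, assumes a restricted isometry constant of order $T^{-1/2}$, and allows $T$ steps per knot. Safeguarded methods such as that of \citet{LST18} converge globally, with fast rates that are asymptotic for each fixed problem. Recent work reports nearly constant iteration counts on families of quadratic programs \citep{SS26}, and counts that grow under mesh refinement on obstacle problems \citep{PH26}. We know of no earlier doubly logarithmic bound for exact termination on the LASSO.

The homotopy algorithm \citep{OPT00,EHJT04} is exact, but needs at least one step for each active variable. Proximal gradient homotopy converges linearly under restricted eigenvalue conditions \citep{XZ13}.

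Our proofs draw on several known ideas. \citet{Ulb03} derived a fractional Newton order in function spaces from the measure of the nearly degenerate set and a smoothing property of the operator. Here a random matrix estimate takes the place of smoothing. The factor $1-\nm{\hb}_0/n$ is the degrees-of-freedom correction of the debiased LASSO. It appears, along with bounds on the number of nearly active variables in proportional regimes, in \citet{MM21} and \citet{CMW23}. Densities for the LASSO were obtained by changing variables in the KKT conditions by \citet{Zho14} and \citet{THP16}, and \citet{TLT16} applied the Kac--Rice formula to the first knot. Conditioning a Gaussian matrix on the past of an iteration is the method of \citet{Bol14} and \citet{BM11}. We adapt it to steps that solve linear systems.

\subsection{Notation}

We write $[p]=\{1,\dots,p\}$, $G=X'X/n$ and $\lambda_0=\nm{X'y/n}_\infty$. The symbol $\nm{\cdot}$ is the Euclidean or operator norm. For an index set $S$, we denote subvectors and submatrices by $u_S$, $X_S$ and $G_{SS}$, the vectors supported on $S$ by $\R^S$, and the indicator of $S$ by $\one_S$. Subvectors are padded with zeros when necessary. The letters $c,C$ denote positive constants that may change from line to line and depend only on the parameters $\eps,D$ of Section~3. Throughout, $n$ is sufficiently large in terms of $\eps,D$.

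\subsection{Organization}

Section 2 describes the iteration. Section 3 gives the convergence theorem and the resulting complexity. Section 4 gives the two sharpness results, and Section 5 concludes. Background and proofs are in the appendices.

\section{A general description of the iteration}

For Gaussian $X$, the solution $\hb(\lambda)$ is almost surely unique, continuous and piecewise linear in $\lambda>0$ \citep{Tib13}. Dropping the argument $\lambda$, put
\begin{gather*}
\hd=X'(y-X\hb)/n,\qquad \hs=\sgn\hb,\qquad A=\operatorname{supp}\hb,\\
k=|A|,\qquad \kappa=1-k/n,\qquad \varrho=\nm{y-X\hb}/\sqrt n .
\end{gather*}
The KKT conditions are $\hd_A=\lambda\hs_A$ and $\nm{\hd}_\infty\le\lambda$.

A \emph{pattern} is a vector $s\in\{-1,0,1\}^p$. If $S$ is its support, its \emph{Newton point} $(\beta,d)$ at $\lambda$ is
\begin{equation}\label{newton}
\beta_{S^c}=0,\qquad \beta_S=G_{SS}^{-1}(X_S'y/n-\lambda s_S),\qquad d=X'(y-X\beta)/n .
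\end{equation}
Let $\pi_\lambda(z)_j=\sgn(z_j)\one\{|z_j|>\lambda\}$, and fix a weight $a\in(0,1]$. A \emph{$\gamma$-schedule} is a sequence with $\mu_0\ge\lambda_0$ and $\gamma\mu_t\le\mu_{t+1}\le\mu_t$. Starting from $s^0=0$, $\beta^0=0$ and $d^0=X'y/n$, the iteration is
\begin{equation}\label{snap}
s^{t+1}=\pi_{\mu_{t+1}}(a\beta^t+d^t),\qquad
(\beta^{t+1},d^{t+1})=\text{Newton point of $s^{t+1}$ at $\mu_{t+1}$}.
\end{equation}
Repeating a value in the schedule means taking several steps at one knot. For $a=1$, \eqref{snap} is SNAP for the LASSO with zero shift. If the signed pattern is unchanged in two consecutive steps at one knot, the KKT conditions hold. So the algorithm can detect exact termination.

\section{Convergence analysis}

Fix $\eps\in(0,1/4]$ and $D\ge1$. We use the following assumptions, in which the integer $k_*$ is the largest support size of interest.
\begin{itemize}
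\item[(A1)] The entries of $X$ are independent $N(0,1)$. The noise $\eta\sim N(0,\sigma^2I_n)$ is independent of $X$, with $\sigma>0$. The vector $\beta^\dag$ is deterministic and arbitrary.
\item[(A2)] $\sqrt n\le k_*\le(1-\eps)n$ and $k_*\log(\mathrm e+p/k_*)\le Dn$.
\item[(A3)] $\eps\le a\le1$ and $k_*\le(1-a/2-\eps)n$.
\end{itemize}
We follow the path until the support first exceeds $k_*$, that is, on
\[
\Lambda=\big\{\lambda\ge \mathrm e^{-n}\nm{y}/\sqrt n:\ k(\mu)\le k_*\text{ for all }\mu\ge\lambda\big\}.
\]

\subsection{Two properties of the LASSO solution}

The \emph{margin} of variable $j$ is $g_j=|\hb_j|+\lambda-|\hd_j|$. Put $m_0=\lceil\sqrt{k_*}\rceil$ and $U=\varrho k_*/n$. The first property is a quantitative form of strict complementarity.

\begin{proposition}\label{margins}
Suppose that (A1) and (A2) hold. There are constants $c_0\in(0,\eps/4)$ and $c_1\in(0,1)$ such that, with probability at least $1-Cn^{-2}$, the following hold for all $\lambda\in\Lambda$ with $\lambda\le\lambda_0$.
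\begin{itemize}
\item[(i)] If $|M|=m\in[m_0,c_0k_*]$, then $\nm{g_M}\ge L(m):=c_1U(m/k_*)^2$.
\item[(ii)] At most three margins are less than or equal to $n^{-8}\varrho$.
\end{itemize}
\end{proposition}

The second says that any small group of predictors is nearly orthogonal after regression on the other active predictors. The difficulty is that $A$ depends on $X$, and there are too many candidates for $A$ to take a union bound.

\begin{proposition}\label{schur}
Suppose that (A1) and (A2) hold. With probability at least $1-Cn^{-2}$, the following holds for all $\lambda\in\Lambda$ with $\lambda\le\lambda_0$, all $m\in[m_0,c_0k_*]$ and all $M\subset[p]$ with $|M|\le m$. If $u\in\R^{A\cup M}$ and $(Gu)_{A\setminus M}=0$, then
\begin{equation}\label{eqschur}
\nm{(Gu-\kappa u)_M}\le C(m/k_*)^{1/5}\nm{u}.
\end{equation}
\end{proposition}

\subsection{Global convergence and exact termination}

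By Proposition~\ref{margins}, a small error allows only a few misclassified variables. By Proposition~\ref{schur}, a few misclassified variables interact weakly, so a Newton step nearly corrects each of them separately. Together these give superlinear convergence from a starting point that may misclassify a constant multiple of $k_*$ variables.

\begin{theorem}\label{main}
Suppose that (A1) to (A3) hold. With probability at least $1-Cn^{-2}$, the following hold simultaneously for all $\gamma$-schedules in $\Lambda$ with $0<1-\gamma\le ck_*/n$.
\begin{itemize}
\item[(i)] Every step of \eqref{snap} is well defined, and $\nm{\beta^t-\hb(\mu_t)}\le C(1-\gamma)\varrho(\mu_t)$ for all $t$.
\item[(ii)] If $\mu_t=\dots=\mu_{t+K}=\lambda$ and $K\ge C\log\log n$, then $\beta^{t+K}=\hb(\lambda)$.
\end{itemize}
\end{theorem}

Because the event does not depend on the schedule, the grid and the final value of $\lambda$ may be chosen from the data.

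\subsection{Computational complexity analysis}

Take one step per knot down to $\lambda\in\Lambda$, and then stay at $\lambda$. By Theorem~\ref{main}, this gives $\hb(\lambda)$ exactly after
\begin{equation}\label{total}
O\Big(\frac n{k_*}\log\frac{\lambda_0}{\lambda}+\log\log n\Big)
\end{equation}
steps. Each step costs $O(np)$ operations and one linear solve of bounded condition number. Three cases are of interest.

If $p\le0.49n$, the condition on the support is vacuous. SNAP with an absolute constant $\gamma$ solves \eqref{lasso} in $O(\log(\lambda_0/\lambda)+\log\log n)$ steps.

If $p=O(n)$, the same count holds up to support size $(1/2-\eps)n$ for $a=1$, and up to $(1-2\eps)n$ for $a=\eps$. The homotopy algorithm needs at least order $n$ steps for such supports.

If $p\ge n$ and $\log p\le\sqrt n/2$, take $k_*=\lfloor n/\log p\rfloor$ and $a=1$. Then \eqref{total} is $O(\log p\,\log(\lambda_0/\lambda)+\log\log n)$, whatever the support size below $k_*$. Since the output is the LASSO solution itself, every statistical guarantee for the LASSO applies to it.

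\section{Sharpness of the rate and of the support condition}

The next theorem shows that $\log\log n$ is the right order in Theorem~\ref{main}(ii).

\begin{theorem}\label{lower}
Suppose that (A1) holds with $\beta^\dag=(1,\dots,1)'$ and $\sigma=1$, and that
\[
\exp\{(\log\log n)^3\}\le n/p\le n^{1/100}.
\]
Run \eqref{snap} with $a=1$, $\mu_0=\lambda_0$ and $\mu_t=1$ for $t\ge1$. With probability tending to one, $1<\lambda_0=1+o(1)$, so this is a $\gamma$-schedule for every fixed $\gamma<1$, and
\[
\min\{t:\beta^t=\hb(1)\}=\log_{3/2}\frac{\log n}{\log(n/p)}+O(1).
\]
\end{theorem}

At the lower end of the range of $n/p$, the count is $(1+o(1))\log\log n/\log(3/2)$. The exponent $3/2$ has a simple source. An error of size $\zeta$ per coordinate misclassifies a fraction of the variables proportional to $\zeta$, each by about $\zeta$. The next mean squared error is therefore proportional to $\zeta^3$.

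For $a=1$, (A3) keeps the support below $n/2$. Beyond this size the iteration fails even from very good starting points.

\begin{theorem}\label{osc}
Suppose that (A1) and (A2) hold and $a=1$. With probability at least $1-Cn^{-2}$, the following holds for every $\lambda\in\Lambda$ with $k(\lambda)\ge(1/2+\eps)n$ and every $j$ with $|\hd_j|\le\eps\lambda$. Change the $j$th entry of $\hs$ to $1$, and run the Newton iteration at $\lambda$ from this pattern. Then the $j$th entry equals $(-1)^t$ after $t$ steps. In particular, the iteration never terminates.
\end{theorem}

\begin{remark}
The starting point in Theorem~\ref{osc} is within $C\varrho/\sqrt n$ of $\hb$. The theorem shows that the region of convergence behind Theorem~\ref{main} collapses at $n/2$. It does not assert that the warm start falls into this trap. We note that $0.5n$ is one of the support sizes at which \citet{HJLSY18} stop their computations.
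\end{remark}

\section{Concluding remarks}

For independent Gaussian designs, the observed insensitivity of SNAP to the signal and the noise holds uniformly, and the number of steps per knot grows only doubly logarithmically with the sample size. Our counts refer to exact linear solves, and we have not optimized the constants. We have proved the order $3/2$ only for the family in Theorem~\ref{lower}. Correlated designs are not covered. For them the Schur complement in Proposition~\ref{schur} need not be close to a scalar matrix, and a safeguard against local cycles may be necessary.

\appendix
\section*{Appendices}

\section{Background on Gaussian matrices and the Kac--Rice formula}

We use two facts about a standard Gaussian $N\times j$ matrix $Z$. If $0\preceq Q\preceq I$ is deterministic and $t\ge j$, then Bernstein's inequality and a net of the sphere give
\begin{equation}\label{HW}
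\PP\big(\nm{Z'QZ-(\operatorname{tr}Q)I}>C(\sqrt{Nt}+t)\big)\le2\mathrm e^{-t}.
\end{equation}
If $j\le N$, then \citep[Proposition A.3]{HMT11}
\begin{equation}\label{smin}
\PP\big(\sigma_{\min}(Z)\le t\sqrt N\big)\le\{\mathrm eNt/(N-j+1)\}^{N-j+1}.
\end{equation}

Let $\tX=[\eta/\sigma,X]$, with columns indexed by $0,\dots,p$, and let $b=(\sigma,\beta^{\dag\prime})'$. Then $\tX$ is standard Gaussian and $y=\tX b$. We embed $\R^p$ in $\R^{p+1}$. Put $\delta_m^2=m\log(\mathrm e+p/m)/n$. There are at most $\exp(2n\delta_m^2)$ subsets of $[p]$ of size at most $m$, and (A2) gives $\delta_m\le C(m/k_*)^{2/5}$ for $m\le2k_*$. By \eqref{HW}, \eqref{smin} and union bounds, the following event $\Omega$ has probability at least $1-C\mathrm e^{-m_0}$:
\begin{align}
&c\nm u\le\nm{\tX u}/\sqrt n\le C\nm u &&\text{for } u\in\R^S+\R b,\ S\subset[p],\ |S|\le(1+\eps)k_*,\label{RE}\\
&\nm{G_{MM}-I}\le C\delta_m &&\text{for } |M|\le m,\ m_0\le m\le2k_*.\label{RIP}
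\end{align}

On $\Omega$, for $\lambda\in\Lambda$, we have $\varrho\asymp\nm{b-\hb}$ and $\nm{\hd_S}\le C\varrho$ for $|S|\le2k_*$. In particular, $\lambda\sqrt k\le C\varrho$. On each linear piece of the path, the derivative of $\hb_A$ is $-G_{AA}^{-1}\hs_A$, which has norm at most $C\varrho/\lambda$. Integrating, we get for $\lambda\le\mu\le(1+\theta)\lambda$, $\theta\le1$ and $|S|\le2k_*$,
\begin{equation}\label{lip}
\nm{\hb(\mu)-\hb(\lambda)}+\nm{(\hd(\mu)-\hd(\lambda))_S}+|\varrho(\mu)-\varrho(\lambda)|\le C\theta\varrho(\lambda).
\end{equation}
If also $\lambda\le2\lambda_0$, then $\lambda\le2\nm{\hd}_\infty$, so
\begin{equation}\label{range}
c\,\mathrm e^{-n}\nm b\le\lambda\le C\varrho,\qquad \varrho\le\nm y/\sqrt n\le C\nm b.
\end{equation}

The weighted Kac--Rice formula \citep[Theorems 6.2 and 6.4]{AW09} is as follows. Let $\Phi$ be a $C^1$ Gaussian field from an open subset of $\R^N$ to $\R^N$. Suppose that each $\Phi(x)$ has a nondegenerate density $p_x$, and that almost surely no zero of $\Phi$ is critical. Then
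\[
\EE\sum_{\Phi(x)=0}\Psi(x)=\int\EE\big[\Psi(x)\,|\det\nabla\Phi(x)|\ \big|\ \Phi(x)=0\big]\,p_x(0)\,dx .
\]
We apply it with weights $\Psi\ge0$ that are functions of $(x,\tX)$. Both sides are measures in $(x,\tX)$, so the identity extends from continuous to measurable weights.

For a pair $(\tX,\lambda)$ define
\[
h=b-\hb,\quad v=\nm h,\quad r=\tX h,\quad R=\nm r,\quad e=\tX'r/R,\quad \alpha=n\lambda/R .
\]
We call $(\hs,\alpha,\hb_A,e_{A^c})$ the \emph{profile}, where $A^c$ includes the index $0$. It determines $h$, $e_A=\alpha\hs_A$, $R=e'h$ and $\lambda=\alpha R/n$. Give $(\tX,\lambda)$ the measure $\PP\otimes d\lambda/\lambda$, restricted to $k\le(1+\eps)k_*$, and let $\nu$ be the induced measure on profiles. For $\mathcal J=[\mathrm e^{-2n}\nm b,\mathrm e^n\nm b]$ we have $\nu(\lambda\in\mathcal J)\le3n$.

\begin{lemma}\label{KR}
For each pattern $\hs$, on the set where $\alpha>0$, $R>0$, $\hs_j\hb_j>0$ for $j\in A$ and $|e_j|\le\alpha$ for $j\in[p]$, the measure $\nu$ has density
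\begin{equation}\label{density}
c_{n,p}\,\frac{R^{n-1-k}\,\mathrm e^{-\nm e^2/2}}{(n-k)!\;v^{n-1}\alpha}\,B,\qquad
B=\frac{(n-k+\nm{e_A}^2)\nm{h_{A^c}}^2+(e_A'h_A)^2}{v^2},
\end{equation}
where $c_{n,p}$ depends only on $n,p$. Let $\Pi=I-hh'/v^2$, and let $Z$ be standard Gaussian of size $(n-1)\times(p+1)$. Given the profile, the law of $\tX'\tX$ is that of $ee'+\Pi Z'Z\Pi$, reweighted by a likelihood ratio whose second moment is at most $C$.
\end{lemma}

\begin{proof}
Fix $\lambda$ and $\hs$. Apply the Kac--Rice formula to
\[
\Phi(r,\beta_A)=\big(r-\tX(b-\beta),\ X_A'r-n\lambda\hs_A\big),\qquad r\ne0,\quad \hs_j\beta_j>0,
\]
with the inactive KKT inequalities included in the weight. The field is nondegenerate because $\sigma>0$, and $|\det\nabla\Phi|=\det(X_A'X_A)$.

Rotate $\R^n$ so that $r/R$ is the first basis vector. The first row of $\tX$ is then $e'$. The equation $\Phi=0$ says that $e'h=R$, that $Re_A=n\lambda\hs_A$, and that the other $n-1$ rows are orthogonal to $h$. Conditionally, those rows have the law of $Z\Pi$. After integrating over the direction of $r$, the density of $(R,\beta_A,e_{[p]\setminus A})$ is a constant depending only on $n,p$ times
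\[
R^{n-1}\,v^{-(n-1)}\,R^{-k}\sigma^{-1}\mathrm e^{-\nm e^2/2}\ \EE\det(e_Ae_A'+(\Pi Z'Z\Pi)_{AA}),
\]
and the law of $Z$ is reweighted by this determinant. Multiply by $d\lambda/\lambda$. Substitute $\alpha$ for $\lambda$ at fixed $R$, so that $d\lambda/\lambda=d\alpha/\alpha$. Then substitute $e_0$ for $R$, so that $dR=\sigma\,de_0$.

For $k\ge1$, Bartlett's decomposition shows that the determinant is distributed as
\[
\det(\Pi_{AA})\ \chi^2_{n-1}\cdots\chi^2_{n-k+1}\,\big(\chi^2_{n-k}+e_A'\Pi_{AA}^{-1}e_A\big),
\]
with independent factors. Since $\det\Pi_{AA}=\nm{h_{A^c}}^2/v^2$, its mean is $B(n-1)!/(n-k)!$. This formula is also correct for $k=0$. The ratio of its second moment to its squared mean is at most $\prod_{i=1}^k(1+2/(n-i))\le C$.
\end{proof}

\section{Proofs of the convergence and oscillation results}

\begin{proof}[\textbf{Proof of Proposition~\ref{margins}}]
The idea is that a variable with a tiny margin can be moved well inside the active set at a bounded cost in the density \eqref{density}. Fix $m=2l\le c_0k_*$, $t\in(0,1]$ and $\tau>0$, and put
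\[
w=\sqrt{m/n},\qquad x=t\,(m/k_*)\,w\tau .
\]
Suppose that $\Omega$ holds, $\lambda\in\Lambda$, $\lambda\le2\lambda_0$, $n\tau\le R\le2n\tau$, and at least $m$ margins are at most $x$. By \eqref{RE}, the profile then has the following properties.
\begin{itemize}
\item[(a)] $k\le k_*$, $n\tau\le R\le2n\tau$, $v\asymp\sqrt n\tau$, and $[\lambda/2,2\lambda]\subset\mathcal J$.
\item[(b)] If $A\subset S\subset[p]$ and $|S|\le(1+\eps)k_*$, then $\nm{e_S}\le C\sqrt n$ and $|e_{S^c}'h_{S^c}|\le C\sqrt n\nm{h_{S^c}}$.
\item[(c)] There are $m$ indices that are either active with $|\hb_j|\le x$, or inactive with $\alpha-|e_j|\le x/\tau$.
\end{itemize}
Let $\mathcal B$ be the set of profiles satisfying (a) to (c). On $\mathcal B$ we have $\alpha\le w+C\sqrt{n/m}\le C/w$. Also, $l$ of the indices in (c) have $|h_j|\le v/\sqrt l\le C\tau/w$. For $|J|=l$, let $\mathcal B_J$ be the part of $\mathcal B$ on which every index of $J$ is of this kind.

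Take a profile in $\mathcal B_J$. Make each $j\in J$ active, with sign $\sgn e_j$ and any magnitude $|\hb_j|\in(0,w\tau)$. Keep all other coordinates of the profile fixed. For $j\in J$, the entry $e_j$ changes by at most $w$ and $h_j$ by at most $w\tau$. Therefore
\[
|\Delta R|\le Cl\tau,\qquad|\Delta(v^2)|\le Cl\tau^2,\qquad|\Delta(\nm e^2)|\le Cl .
\]
If $c_0$ is small, $R$ and $v$ change by factors between $\mathrm e^{-Cl/n}$ and $\mathrm e^{Cl/n}$. The new profile is then admissible and has $\lambda\in\mathcal J$.

The old value of $B$ is at most $Cn$ by (b). Let $S=A\cup J$. Since $e_{S^c}$ and $h_{S^c}$ are unchanged, the new profile satisfies $R^2\le2(e_S'h_S)^2+Cn\nm{h_{S^c}}^2$. So the new value of $B$ is at least $cR^2/v^2\ge cn$. If $i=|J\setminus A|$, raising $k$ by $i$ multiplies $R^{-k}/(n-k)!$ by at least $(c/\tau)^i$. Altogether, the old density is at most $C^l\tau^i$ times the new one.

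There are $4^l$ choices for the signs and the old active status on $J$. For each choice, the old $J$-coordinates lie in a box of volume at most $x^l\tau^{-i}$, while the new ones range over a box of volume $(w\tau)^l$. Integrating gives
\[
\nu(\mathcal B_J)\le\Big(\frac{Cx}{w\tau}\Big)^l\nu(J\subset A,\ \lambda\in\mathcal J).
\]
A support contains at most $(2\mathrm ek_*/l)^l$ sets $J$, and $x/(w\tau)=2tl/k_*$. Hence $\nu(\mathcal B)\le3n(Ct)^l$.

By \eqref{range}, only $O(n)$ dyadic values of $\tau$ occur. Consider the set of $\lambda\in\Lambda\cap(0,2\lambda_0]$ at which $m$ margins are at most $t\varrho m^{3/2}/(2nk_*)$. On $\Omega$, its logarithmic measure thus has expectation at most $Cn^2(Ct)^l$. Now suppose that at some $\lambda\in\Lambda\cap(0,\lambda_0]$,
\begin{equation}\label{badm}
\text{$m$ margins are at most } t\varrho m^{3/2}/(8nk_*).
\end{equation}
By \eqref{lip} and \eqref{range}, the set just considered then contains $[\lambda,(1+ct/n^2)\lambda]$. By Markov's inequality, the probability that $\Omega$ holds and \eqref{badm} occurs is at most $Cn^4t^{-1}(Ct)^l$.

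Taking $l=2$ and $t=n^{-6}$ proves (ii). Next take $t$ to be a small constant, and sum over $l\ge m_0/5$. Outside the resulting event, any set of size $m\in[m_0,c_0k_*]$ has at least $m/2$ margins above $c\varrho m^{3/2}/(nk_*)$. This proves (i).
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{schur}}]
Let $m_0\le m\le2c_0k_*$ and $\rho=m/k_*$. If $k<\sqrt\rho\,k_*$, then \eqref{eqschur} follows on $\Omega$ from \eqref{RIP} applied to $A\cup M$. So fix a profile with $\sqrt\rho\,k_*\le k\le k_*$.

Both $\Omega$ and \eqref{eqschur} depend only on $\tX'\tX$ and the profile. By Lemma~\ref{KR} we may therefore take
\[
\tX=\iota e'+Z-Z\bar h\bar h',\qquad\bar h=h/v,
\]
where $\iota$ is the first basis vector of $\R^n$ and $Z$ has been given a zero first row. We first work with the unweighted Gaussian law of $Z$.

For $|M|\le m$ put $O=A\setminus M$. Let $Q$ be the projection onto the orthogonal complement of the columns of
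\[
Y=\iota e_O'+Z_O-Z_{M^c}\bar h_{M^c}\bar h_O' .
\]
Then $Q$ is independent of $Z_M$. The rank of $Y$ is between $|O|-2$ and $|O|$, so the compression of $Q$ to the last $n-1$ coordinates has trace $n-k+O(m)$. Apply \eqref{HW} with $t=3n\delta_m^2$. With probability at least $1-C\mathrm e^{-m}$, for all $|M|\le m$,
\begin{equation}\label{planted}
\begin{gathered}
\nm{Z_M'QZ_M/n-\kappa I}\le C\delta_m,\qquad \nm{Z_M}+\nm{Z\bar h}\le C\sqrt n,\\
\nm{Z\Pi\bar h_M}^2\le n(1+C\delta_m)\nm{\Pi\bar h_M}^2 .
\end{gathered}
\end{equation}
By Lemma~\ref{KR} and Cauchy--Schwarz, the failure probability under the true conditional law is at most $C\mathrm e^{-m/2}$.

Assume \eqref{planted} and $\Omega$. We have $\nm{e_M}^2\le m\alpha^2=(m/k)\nm{e_A}^2\le Cn\sqrt\rho$. If $\bar h_M\ne0$, apply \eqref{RIP} and \eqref{planted} to the unit vector $\bar h_M/\nm{\bar h_M}$. This gives
\[
1-C\delta_m\le\nm{e_M}^2/n+(1+C\delta_m)(1-\nm{\bar h_M}^2),
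\]
so $\nm{\bar h_M}\le C\rho^{1/5}$. Consequently,
\[
\nm{X_M-Z_M}+\nm{X_O-Y}\le C\sqrt n\,\rho^{1/5}.
\]
Let $Q_O$ project onto the orthogonal complement of the columns of $X_O$. Since $\sigma_{\min}(X_O)\ge c\sqrt n$, we get $\nm{Q_O-Q}\le C\rho^{1/5}$, and hence $\nm{X_M'Q_OX_M/n-\kappa I}\le C\rho^{1/5}$. For $u$ as in the proposition, $Xu=Q_OX_Mu_M$. This yields \eqref{eqschur}.

Integrate over profiles and sum over $m$. On $\Omega$, the set of $\mu\in\Lambda\cap(0,2\lambda_0]$ at which \eqref{eqschur} fails has expected logarithmic measure at most $Cn\mathrm e^{-m_0/2}$. With probability at least $1-Cn^{-2}$, therefore, every interval $[\lambda,(1+n^{-9})\lambda]$ with $\lambda\in\Lambda\cap(0,\lambda_0]$ contains a point $\mu$ at which it holds for all $m\in[m_0,2c_0k_*]$. By Proposition~\ref{margins}(ii) and \eqref{lip}, all but three margins stay positive on this interval. Thus $A(\mu)$ and $A(\lambda)$ differ in at most three indices. Add these to $M$ and apply the bound at $\mu$. As $|\kappa(\mu)-\kappa(\lambda)|\le3/n$, we obtain \eqref{eqschur} at $\lambda$.
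\end{proof}

The rest of this appendix is deterministic. We assume $\Omega$ and the conclusions of the two propositions. For a pattern $s$ define the costs
\[
q_j(s)=|\hb_j|\one\{s_j\ne\hs_j\}+|\lambda s_j-\hd_j|\one\{s_j\ne0\},\qquad E_\lambda(s)=\nm{q(s)}.
\]
Then $q_j=0$ if $s_j=\hs_j$, and $q_j\ge g_j$ otherwise. Let $\mathcal I_0=[-\lambda,\lambda]$, $\mathcal I_{\pm1}=\pm[\lambda,\infty)$ and $\hf=\kappa\hb+\hd$. Checking cases gives
\begin{equation}\label{dist}
q_j(s)=\dist(\hb_j+\hd_j,\mathcal I_{s_j}),\qquad
\kappa q_j(s)\le\dist(\hf_j,\mathcal I_{s_j})\le q_j(s).
\end{equation}
In the next two lemmas, $\lambda\in\Lambda$, $\lambda\le\lambda_0$ and $m_0\le m\le c_0k_*/2$. The first controls a Newton point, and the second controls the next pattern.

\begin{lemma}\label{point}
If $E_\lambda(s)<L(m)$, then $s$ differs from $\hs$ in fewer than $m$ places. Its Newton point at $\lambda$ exists, and for all $|J|\le m$,
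\[
\nm{\beta-\hb}\le CE_\lambda(s),\qquad\nm{(\kappa\beta+d-\hf)_J}\le C(m/k_*)^{1/5}E_\lambda(s).
\]
\end{lemma}

\begin{proof}
Let $M=\{j:s_j\ne\hs_j\}$ and $S=\operatorname{supp}s$. Proposition~\ref{margins}(i) gives $|M|<m$, so $G_{SS}\succeq cI$ by \eqref{RE}. The vector $u=\beta-\hb$ lies in $\R^{A\cup M}$, and $Gu=\hd-d$ vanishes on $A\setminus M$. Both $u_{S^c}=-\hb_{S^c}$ and $(Gu)_S=\hd_S-\lambda s_S$ have norm at most $E_\lambda(s)$. Hence $\nm u\le CE_\lambda(s)$. Finally, $\kappa\beta+d-\hf=\kappa u-Gu$, and we apply Proposition~\ref{schur} to $M\cup J$.
\end{proof}

\begin{lemma}\label{step}
Assume (A3), and let the iterate of index $-1$ be a copy of that of index $0$. Suppose that $\mu_{t+1}=\lambda$ and $\theta=\mu_{t-1}/\lambda-1\le1$. Put
\[
H=\max\{E_\lambda(s^t),E_\lambda(s^{t-1})\},\qquad H^+=C_1\{(m/k_*)^{1/5}H+\theta\varrho\},
\]
for a suitable constant $C_1$. If $H<L(m)$ and $H^+<L(m)$, then $E_\lambda(s^{t+1})\le H^+$.
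\end{lemma}

\begin{proof}
Define $\psi_0(z)=z$ and $\psi_{\pm1}(z)=\pm\lambda+(\kappa/a)(z\mp\lambda)$. For $i\in\{t-1,t\}$ let
\[
z^i=a\beta^i+d^i,\qquad f^i_j=\psi_{s^i_j}(z^i_j),\qquad\xi^i=f^i-\hf .
\]
If $\mu_i=\lambda$, then $f^i=\kappa\beta^i+d^i$. Moving the parameter in \eqref{newton} from $\lambda$ to $\mu_i$ changes $\beta$, and $d_J$ for $|J|\le m$, by at most $C\theta\lambda\sqrt{|S|}$, where $S=\operatorname{supp}s^i$. Moreover, $\lambda\sqrt{|S|}\le\nm{\hd_S}+H\le C\varrho$. So Lemma~\ref{point} gives
\begin{equation}\label{xi}
\nm{\xi^i_J}\le C(m/k_*)^{1/5}H+C\theta\varrho\qquad\text{for }|J|\le m.
\end{equation}

We claim that
\begin{equation}\label{scalar}
q_j(s^{t+1})\le C(|\xi^t_j|+|\xi^{t-1}_j|).
\end{equation}
If $\pi_\lambda(z^t_j)=\pi_\lambda(f^t_j)$, then $f_j^t\in\mathcal I_{s_j^{t+1}}$ and the claim follows from \eqref{dist}. Otherwise $s^t_j\ne0$, and by symmetry we take $s^t_j=1$. Let $\chi=2\kappa/a-1$. By (A3), $2\eps\le\chi\le2/\eps$. The map $\psi_1$ is increasing, fixes $\lambda$, and sends $-\lambda$ to $-\chi\lambda$. So $f^t_j$ must lie between $-\lambda$ and $-\chi\lambda$, and
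\[
-C\lambda\le f^t_j\le-2\eps\lambda .
\]
On the other hand, $s^t_j=1$ means that $z^{t-1}_j>\mu_t\ge\lambda$. Whatever the value of $s_j^{t-1}$, this implies $f^{t-1}_j>2\eps\lambda$. Thus $4\eps\lambda\le|\xi_j^t|+|\xi_j^{t-1}|$. Since $\kappa q_j(s^{t+1})\le|\hf_j|+\lambda\le|\xi^t_j|+C\lambda$, the claim follows.

By \eqref{xi} and \eqref{scalar}, $\nm{q(s^{t+1})_J}\le H^+<L(m)$ for every $|J|\le m$. Proposition~\ref{margins}(i) shows that fewer than $m$ entries of $s^{t+1}$ are wrong. Take $J$ to be the set of these entries.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{main}}]
Let $\theta_0=1-\gamma$. Choose a constant $\rho\le c_0/2$ with $C_1\rho^{1/5}\le1/8$, and let $m_1=\lfloor\rho k_*\rfloor$. We prove by induction that
\begin{equation}\label{track}
E_{\mu_t}(s^t)\le C_2\theta_0\varrho(\mu_t).
\end{equation}
The constant $c$ of the theorem is chosen after $C_2$, so that $3C_2\theta_0\varrho<L(m_1)$. This is possible because $L(m_1)\asymp\varrho k_*/n$.

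As long as $\mu_t\ge\lambda_0$, the iterate is exact and $s^t=0$. Let $\lambda=\mu_{t+1}<\lambda_0$. In Lemma~\ref{step} we have $\theta\le4\theta_0$. For fixed $s$, the first term of $q_j(s)$ is $1$-Lipschitz in $\hb_j$. For $i\in\{t-1,t\}$ and $S=\operatorname{supp}s^i$, the induction hypothesis and Lemma~\ref{point} give $|S|\le2k_*$ and $\mu_i\sqrt{|S|}\le C\varrho$. Hence \eqref{lip} gives $H\le(2C_2+C_3)\theta_0\varrho$, with $C_3$ independent of $C_2$. Take $C_2=C_3+8C_1$ and $m=m_1$. Then $H\le3C_2\theta_0\varrho$ and $H^+\le C_2\theta_0\varrho$. Lemma~\ref{step} proves \eqref{track}, and Lemma~\ref{point} gives (i).

For (ii) we may assume $\lambda<\lambda_0$. Put $H_i=\max\{E_\lambda(s^i),E_\lambda(s^{i-1})\}$ for $t<i\le t+K$. We have $H_i<L(m_1)$. Let $m\le m_1$ be the least integer at least $m_0$ with $L(m)>H_i$. Two applications of Lemma~\ref{step} with $\theta=0$ give
\begin{equation}\label{super}
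H_{i+2}\le\min\Big\{\frac18,\ C\Big(\frac{H_i}U\Big)^{1/10}+Cn^{-1/20}\Big\}H_i .
\end{equation}
So $H_i\le n^{-8}\varrho$ after $O(\log\log n)$ steps. From then on, Proposition~\ref{margins}(ii) confines the wrong entries to three fixed indices. Thus $H_i$ takes at most $27$ values. By \eqref{super} it is zero after at most $54$ further steps, and Lemma~\ref{point} then gives $\beta^i=\hb$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{osc}}]
Here $2\eps\le1-2\kappa\le1-2\eps$, $\lambda\le C\varrho/\sqrt n$ and $U\asymp\varrho$. Suppose that $s_j=\pm1$ and $\nm{q(s)_{[p]\setminus\{j\}}}\le\eps\lambda$, as is true initially. We show that the next pattern $s^+$ has the same properties, with $s_j^+=-s_j$.

Let $m=\lceil n^{4/5}\rceil$. Then $E_\lambda(s)\le2\lambda<L(m)$. Put $f=\kappa\beta+d$ and $z=\beta+d$. By Lemma~\ref{point}, $\nm{(f-\hf)_J}=o(\lambda)$ uniformly over $|J|\le m$. If $s_i\neq0$, then $s_iz_i=\lambda+(s_if_i-\lambda)/\kappa$. So $s_i^+=-s_i$ exactly when $s_if_i<(1-2\kappa)\lambda$. This holds for $i=j$, because $|\hf_j|\le\eps\lambda$.

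For $i\ne j$ with $s_i\ne0$, \eqref{dist} gives $s_if_i>(1-2\eps)\lambda$. Hence $s_i^+=\pi_\lambda(f_i)$ for every $i\ne j$, and $\kappa q_i(s^+)\le|f_i-\hf_i|$. As in Lemma~\ref{step}, fewer than $m$ of these entries are wrong, and their total cost is $o(\lambda)$.
\end{proof}

\section{Proof of Theorem~\ref{lower}}

Here $b=(1,\dots,1)'\in\R^{p+1}$. Put
\[
\ell=\log n,\qquad\phi=\sqrt{(p+1)/n},\qquad \tG=\tX'\tX/n,\qquad W=\tG-I .
\]
With probability tending to one, $\nm W\le3\phi$. Let $f^t=W(b-\beta^t)$, so that $\beta^t_j+d^t_j=1+f^t_j$ for $j\in[p]$. We analyze the iteration with patterns $\one_{S_{t+1}}$, where $S_{t+1}=\{j\in[p]:f^t_j>0\}$ and $S_0=\emptyset$. It coincides with \eqref{snap} while $f_j^t\ge-2$ for all $j\in[p]$, which we verify at the end. Note that $\beta^t=\one_{S_t}f^t$.

Set $x^0=-b$ and $f^{-1}=0$, and define
\[
x^t=\beta^t-\beta^{t-1}\ \ (t\ge1),\qquad\xi^t=-Wx^t=f^t-f^{t-1},\qquad w^t=\one_{S_t\triangle S_{t+1}}|f^t| .
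\]
Then
\begin{equation}\label{incr}
x^{t+1}=w^t+\one_{S_{t+1}}\xi^{t+1}.
\end{equation}
On $[p]$, the vector $w^t=(f^t)_+-\beta^t$ is the KKT residual. Put $\zeta_0=\phi$ and $\zeta_{t+1}=\nm{w^t}/\sqrt n$.

Let $\mathcal F_t$ be generated by $(x^i,Wx^i)$ for $i\le t$. It determines $f^t$, $S_{t+1}$ and $w^t$. Let $F$ be the span of $x^0,\dots,x^t$, with orthogonal projection $P$. Let $\Sigma$ be the Schur complement of the $F$-block of $\tG$, acting on $F^\perp$. Denote by $\PP_t$ the law under which $\tG|_F$ is held fixed and $\Sigma=Z'Z/n$, where $Z$ is standard Gaussian with $n-\dim F$ rows. This is the conditional Wishart law that would apply if $F$ were deterministic.

\begin{lemma}\label{tilt}
Suppose that $t\le\ell$, that $x^0,\dots,x^t$ are linearly independent, and that $\nm{WP}\le3\phi$. Then for every event $\mathcal B$,
\[
\PP(\mathcal B,\ \nm W\le3\phi\mid\mathcal F_t)\le C\,\PP_t(\mathcal B)^{1/2}.
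\]
\end{lemma}

\begin{proof}
We first show by induction that the conditional law given $\mathcal F_t$ is $\PP_t$ reweighted by $\mathcal D=\prod_{i=1}^t\det\tG_{S_iS_i}$. This is clear for $t=0$.

Given $\mathcal F_t$, the matrix $\tG$ ranges over the positive definite part of an affine space, whose directions are the symmetric $\Delta$ with $\Delta F=0$. Put $S=S_{t+1}$. By \eqref{incr}, $x=x^{t+1}$ is determined by $x_{S^c}=w^t_{S^c}$ and $(\tG x)_S=w^t_S$. So the map $\tG\mapsto x$ has affine fibers and differential
\[
\Delta\mapsto-\tG_{SS}^{-1}(\Delta x)_S .
\]
Let $F_0=F\cap\R^S$, $\mathcal U_1=\R^S\cap F_0^\perp$ and $\mathcal U_2=\R^S\cap(\tG F_0)^\perp$. These spaces are determined by $\mathcal F_t$. When $x\notin F$, the map $\Delta\mapsto(\Delta x)_S$ has range $\mathcal U_1$, and it is constant along each fiber. The matrix $\tG_{SS}$ maps $\mathcal U_2$ onto $\mathcal U_1$ and acts in a fixed way on the complementary space $F_0$. Hence $\tG\mapsto x$ is a submersion into a translate of $\mathcal U_2$, and its normal Jacobian is a function of $x$ divided by $\det\tG_{SS}$. By the coarea formula, conditioning on $x$ multiplies the density on the fiber by $\det\tG_{SS}$. Conditioning further on $\tG x$ is linear. This completes the induction.

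The event $\mathcal G=\{\nm{\Sigma-I}\le3\phi\}$ contains $\{\nm W\le3\phi\}$, and $\PP_t(\mathcal G)\ge1-2\mathrm e^{-cp}$. On $\mathcal G$ we have $\nm W\le C\phi$. There, in Frobenius norm, $Z\mapsto\tG$ is $C/\sqrt n$-Lipschitz and each log determinant is $C\sqrt p$-Lipschitz in $\tG$. So $\log\mathcal D$ is Lipschitz on $\mathcal G$ with constant $Ct\phi\le1$. Extend it to a $1$-Lipschitz function $\Psi$ of $Z$. Gaussian concentration and Cauchy--Schwarz bound the required probability by
\[
\EE_t[\mathrm e^\Psi\one_{\mathcal B}]\big/\EE_t[\mathrm e^\Psi\one_{\mathcal G}]\le C\,\PP_t(\mathcal B)^{1/2}.\qedhere
\]
\end{proof}

Let $N(\rho)=n\phi\rho$ and $K_t=\ell^{7(t+1)}$. We consider only $t\le3\log\ell$. For such $t$, the assumption on $n/p$ gives $K_t=\phi^{-o(1)}$.

\begin{lemma}\label{dyn}
With probability tending to one, the following hold for every $t\le3\log\ell$ such that $\zeta_0,\dots,\zeta_t\ge n^{-1/2}$:
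\begin{itemize}
\item[(H1)] $|\xi^t_j|\le\ell^2\zeta_t+|f^{t-1}_j|/\ell$ for all $j\in[p]$;
\item[(H2)] $N(\rho)/K_t\le\#\{j\in[p]:|f^t_j|\le\rho\}\le K_tN(\rho)$ for $n^{-1/2}\le\rho\le\zeta_t$;
\item[(H3)] $\phi\zeta_t^3/K_t\le\zeta_{t+1}^2\le K_t\phi\zeta_t^3$.
\end{itemize}
\end{lemma}

\begin{proof}
By rotation invariance, $f^0=\tau\Gamma+\bar f$, where $\Gamma$ is standard Gaussian and $\bar f\in\R b$. With probability tending to one, $\tau=(1+o(1))\phi$ and $\nm{\bar f}\le C\ell\phi$. Binomial concentration then gives (H1) to (H3) for $t=0$, and $|S_1|=(1/2+o(1))p$.

Assume these statements up to time $t$, together with $\nm{WP}\le3\phi$ and $\zeta:=\zeta_{t+1}\ge n^{-1/2}$. By Lemma~\ref{tilt}, whose independence hypothesis is checked in Step 1, it suffices to prove them at time $t+1$ outside an event of $\PP_t$-probability $\mathrm e^{-c\ell^2}$. We discard such events without further mention. In particular, $\nm W\le C\phi$.

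\emph{Step 1: the past vectors.} By (H3), $\zeta_{i+1}\le\phi^{1-o(1)}\zeta_i$. By \eqref{incr}, $\nm{x^i-w^{i-1}}\le C\phi\nm{x^i}$, so $\nm{x^i}=(1+O(\phi))\sqrt n\zeta_i$. Iterating (H1) gives $|f^{i-1}_j|\le C(|f^t_j|+\ell^2\zeta_i)$ for $1\le i\le t$. Put $u^i=x^i/\nm{x^i}$. From (H1) and \eqref{incr},
\begin{equation}\label{past}
\begin{gathered}
\sqrt n\,|u^0_j|=1/\phi,\qquad
\sqrt n\,|u^i_j|\le C(\ell^2+|f^t_j|/\zeta_t)\quad(1\le i\le t),\\
\sqrt n\,|(Wu^i)_j|\le C(\ell^2+|f^t_j|/\zeta_t)\quad(0\le i\le t).
\end{gathered}
\end{equation}

Let $t\ge1$ and $j\in S_t\triangle S_{t+1}$. Both $|f^t_j|$ and $|f_j^{t-1}|$ are at most $|\xi_j^t|$, hence at most $2\ell^2\zeta_t$ by (H1). By (H2) at time $t-1$, there are at most $p\phi^{1-o(1)}$ such $j$. On these indices $|u^i_j|\le C\ell^2/\sqrt p$. Therefore $|\langle w^t,u^i\rangle|\le\phi^{1/2-o(1)}\nm{w^t}$ for all $i\le t$. For $t=0$, the size of $S_1$ gives $|\langle w^0,u^0\rangle|\le\frac34\nm{w^0}$.

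The same bounds hold at earlier times. It follows that $|S_{t+1}|=(1/2+o(1))p$, and that the Gram matrix of $u^0,\dots,u^t$ has eigenvalues in $[1/5,2]$. Also, $x=x^{t+1}$ satisfies $\nm{Px}\le\frac45\nm x$, and $\nm{Px}\le\phi^{1/3}\nm x$ if $t\ge1$.

\emph{Step 2: decomposition of the new increment.} Write $S=S_{t+1}$, $\xi=\xi^{t+1}$ and $x_\perp=x-Px$. The definition of the Schur complement gives
\begin{equation}\label{Wx}
Wx=W(Px+r_1)+r_2+(\Sigma-I)x_\perp,
\end{equation}
where $r_1=\tG_{FF}^{-1}PWx_\perp$ and $r_2=PW(x_\perp-r_1)$. Both lie in $F$ and have norm at most $C\phi\nm x$.

Let $V$ be the smallest subspace that contains $F$, $WF$ and $w^t$ and is invariant under multiplication by $\one_S$. Then $\dim V\le4t+6\le\ell$. Its complement is $V_1\oplus V_2$, with $V_1\subset\R^S$ and $V_2\subset\R^{S^c}$, each of dimension $(1/2+o(1))p$. By \eqref{incr}, $x_\perp=x_V+x_1$ with $x_V\in V\cap F^\perp$ and $x_1\in V_1$. By \eqref{incr} and \eqref{Wx}, the $V_1$-component of $\Sigma x_\perp$ vanishes.

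Let $Z_0,Z_1,Z_2$ be the restrictions of $Z$ to $V\cap F^\perp$, $V_1$ and $V_2$. Let $Q$ project onto the orthogonal complement of the range of $Z_1$. Its rank is $(1-\vartheta)n$ with $\vartheta\le\phi^2$. Then
\[
x_1=-(Z_1'Z_1)^{-1}Z_1'Z_0x_V,\qquad
\Sigma x_\perp=Z'QZ_0x_V/n=(1-\vartheta)x_V+r_3+x_2,
\]
where $r_3\in V$ and $x_2=Z_2'QZ_0x_V/n\in V_2$. We apply \eqref{HW} to $Z_1$, then to $Z_0$ given $Z_1$, and then to $Z_2$ given both. The resulting bounds are uniform in $x_V$. Since $\nm{x_\perp}\ge\frac35\nm x$, they give
\[
\nm{x_V}\asymp\sqrt n\zeta,\qquad\nm{r_3}\le C\ell\zeta,\qquad\nm{x_1}\asymp\nm{x_2}\asymp\sqrt p\,\zeta .
\]

By \eqref{Wx}, $\xi=\xi_V+x_1-x_2$ with $\xi_V\in V$. Also $x_V=w^t+\one_S\xi_V-Px$ by \eqref{incr}. Substituting this into \eqref{Wx} yields
\[
(1-\vartheta\one_S)\xi_V=\vartheta w^t-W(Px+r_1)-(r_2+\vartheta Px)-r_3 .
\]
Expand the two vectors in parentheses on the right in the basis $u^i$, and use \eqref{past}. The coefficients of $r_2+\vartheta Px$ are $O(\phi\sqrt n\zeta)$. Those of $Px+r_1$ are $O(\phi^{1/3}\sqrt n\zeta)$ if $t\ge1$. If $t=0$, then $W(Px+r_1)$ is $f^0$ times a scalar of size $O(\zeta/\zeta_0)$. Finally, $|w^t_j|\le|f^t_j|$. In all cases,
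\begin{equation}\label{shift}
|\xi_{V,j}|\le C\zeta+|f^t_j|/\ell+2|r_{3,j}|.
\end{equation}

The law $\PP_t$ is invariant under separate rotations of $V_1$ and $V_2$, and $x$ is equivariant under them. So the directions of $x_1$ and $-x_2$ are independent and uniform. After enlarging the probability space, they are the directions of the projections onto $V_1$ and $V_2$ of a standard Gaussian vector $\Gamma$. The projection of $\Gamma$ onto $V$ has norm at most $C\ell$, and $\nm\Gamma_\infty\le C\ell$. Together with \eqref{shift}, this gives
\begin{equation}\label{fresh}
f^{t+1}=\bar f+(\tau_1\one_S+\tau_2\one_{S^c})\Gamma,\qquad
|\bar f_j-f^t_j|\le C\zeta+|f^t_j|/\ell+r_{4,j},
\end{equation}
where $\bar f\in V$, $\tau_1\asymp\tau_2\asymp\zeta$ and $\nm{r_4}\le C\ell\zeta$. This proves (H1) at time $t+1$.

\emph{Step 3: counting.} Let $J_+=\{j\in[p]:|f^t_j|\le2\ell^2\zeta\}$. By (H2), $|J_+|\le2\ell^2K_tN(\zeta)$. By (H1), $J_+$ contains every $j$ with $|f^{t+1}_j|\le\zeta$. It also contains $S_{t+1}\triangle S_{t+2}$, on which $|f_j^{t+1}|\le2\ell^2\zeta$. Hence $\nm{w^{t+1}}^2\le8\ell^6K_t\zeta^2N(\zeta)$, which gives the upper bound in (H3).

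Let $J_-=\{j\in[p]:|f^t_j|\le\zeta,\ |\bar f_j|\le C\zeta\}$. At most $C\ell^2$ entries of $r_4$ exceed $\zeta$. So (H2) and \eqref{fresh} give $|J_-|\ge N(\zeta)/(2K_t)$.

First treat $(\bar f,\tau_1,\tau_2)$ as deterministic, with this bound on $|J_-|$. The entries in \eqref{fresh} are then independent. For $\rho\le\zeta$, the event $|f_j^{t+1}|\le\rho$ has probability at most $C\rho/\zeta$ on $J_+$ and at least $c\rho/\zeta$ on $J_-$. With probability at least $c$, an index of $J_-$ crosses zero and lands at distance at least $2\zeta$ from it. For $\rho\ge n^{-1/2}$, all the resulting bounds on the means exceed $n^{2/5}$. By Chernoff's inequality, except with probability $\mathrm e^{-n^{1/3}}$,
\[
\frac{cN(\rho)}{K_t}\le\#\{j\in J_+:|f_j^{t+1}|\le\rho\}\le C\ell^2K_tN(\rho),\qquad
\nm{w^{t+1}}^2\ge\frac{c\zeta^2N(\zeta)}{K_t}.
\]
Now take a union bound over dyadic $\rho$ and over an $n^{-2}$-net of the possible $(\bar f,\tau_1,\tau_2)$. These lie in a ball of radius $n$ in a space of dimension at most $\ell+2$ that is determined by $\mathcal F_t$. So the net has $\mathrm e^{O(\ell^2)}$ points. Rounding to the net moves each entry by $o(n^{-1})$, which affects only the constants. This proves (H2) and (H3) at time $t+1$.
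\end{proof}

\begin{proof}[\textbf{Completion of the proof of Theorem~\ref{lower}}]
By (H3), $\log(\phi\zeta_{t+1})=\frac32\log(\phi\zeta_t)+O(\log K_t)$. Therefore
\[
\log\frac1{\phi\zeta_t}=(1+o(1))\Big(\frac32\Big)^t\log\frac np .
\]
Let $t_*$ be the first index with $\zeta_{t_*+1}<n^{-1/2}$. Then $1\le t_*<3\log\ell$ and
\[
t_*=\log_{3/2}\frac{\log n}{\log(n/p)}+O(1).
\]
For $t\le t_*$, (H1) gives $\max_{j\in[p]}|f^t_j|\le C\ell^2\phi=o(1)$. So the iteration we analyzed is \eqref{snap}, and $1<\lambda_0=1+o(1)$. By (H3), the KKT residual $w^t$ is nonzero for all $t\le t_*$. This proves the lower bound.

For the upper bound we use Appendix B with $k_*=\lfloor n/4\rfloor$, $\eps=1/4$ and $D=1$. Let $z^t=\beta^t+d^t$ and $\widehat z=\hb+\hd$. Soft thresholding is $1$-Lipschitz, so
\[
\nm{\beta^t-\hb}\le\nm{w^t}+\nm{z^t-\widehat z},\qquad\nm{z^t-\widehat z}\le3\phi\nm{\beta^t-\hb}.
\]
For $t=0$ this gives $\nm{\hb}=o(\sqrt p)$, so $U\asymp\nm{b-\hb}\asymp\sqrt p$. By \eqref{dist} it also gives $E_1(s^{t+1})\le\nm{z^t-\widehat z}\le\nm{w^t}$. The lower bound in (H3) and $\zeta_{t_*+1}<n^{-1/2}$ imply $\nm{w^t}\le n^{1/5}$ for $t\in\{t_*-1,t_*\}$. Thus $H_{t_*+1}/U\le n^{-1/4}$. By \eqref{super} and the argument following it, the iteration terminates after $O(1)$ further steps.
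\end{proof}

\begin{thebibliography}{99}

\bibitem[Aza\"is and Wschebor(2009)]{AW09}
Aza\"is, J.-M. and Wschebor, M. (2009). \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley.

\bibitem[Bayati and Montanari(2011)]{BM11}
Bayati, M. and Montanari, A. (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Trans. Inform. Theory}, 57:764--785.

\bibitem[Bolthausen(2014)]{Bol14}
Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.}, 325:333--366.

\bibitem[Celentano et~al.(2023)]{CMW23}
Celentano, M., Montanari, A., and Wei, Y. (2023). The Lasso with general Gaussian designs with applications to hypothesis testing. \emph{Ann. Statist.}, 51. arXiv:2007.13716.

\bibitem[Curtis et~al.(2015)]{CHR15}
Curtis, F.~E., Han, Z., and Robinson, D.~P. (2015). A globally convergent primal-dual active-set framework for large-scale convex quadratic optimization. \emph{Comput. Optim. Appl.}, 60:311--341.

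\bibitem[Efron et~al.(2004)]{EHJT04}
Efron, B., Hastie, T., Johnstone, I., and Tibshirani, R. (2004). Least angle regression. \emph{Ann. Statist.}, 32:407--499.

\bibitem[Fan et~al.(2014)]{FJL14}
Fan, Q., Jiao, Y., and Lu, X. (2014). A primal dual active set algorithm with continuation for compressed sensing. \emph{IEEE Trans. Signal Process.}, 62. arXiv:1312.7039.

\bibitem[Griesse and Lorenz(2008)]{GL08}
Griesse, R. and Lorenz, D.~A. (2008). A semismooth Newton method for Tikhonov functionals with sparsity constraints. \emph{Inverse Problems}, 24:035007.

\bibitem[Halko et~al.(2011)]{HMT11}
Halko, N., Martinsson, P.-G., and Tropp, J.~A. (2011). Finding structure with randomness. \emph{SIAM Rev.}, 53:217--288.

\bibitem[Hinterm\"uller et~al.(2002)]{HIK02}
Hinterm\"uller, M., Ito, K., and Kunisch, K. (2002). The primal-dual active set strategy as a semismooth Newton method. \emph{SIAM J. Optim.}, 13:865--888.

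\bibitem[Huang et~al.(2018)]{HJLSY18}
Huang, J., Jiao, Y., Lu, X., Shi, Y., and Yang, Q. (2018). SNAP: A semismooth Newton algorithm for pathwise optimization with optimal local convergence rate and oracle properties. arXiv:1810.03814.

\bibitem[Li et~al.(2018)]{LST18}
Li, X., Sun, D., and Toh, K.-C. (2018). A highly efficient semismooth Newton augmented Lagrangian method for solving Lasso problems. \emph{SIAM J. Optim.}, 28:433--458.

\bibitem[Miolane and Montanari(2021)]{MM21}
Miolane, L. and Montanari, A. (2021). The distribution of the Lasso: Uniform control over sparse balls and adaptive parameter tuning. \emph{Ann. Statist.}, 49. arXiv:1811.01212.

\bibitem[Osborne et~al.(2000)]{OPT00}
Osborne, M.~R., Presnell, B., and Turlach, B.~A. (2000). A new approach to variable selection in least squares problems. \emph{IMA J. Numer. Anal.}, 20:389--403.

\bibitem[Papadopoulos and Hinterm\"uller(2026)]{PH26}
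Papadopoulos, I. P.~A. and Hinterm\"uller, M. (2026). Mesh-dependent iteration count growth in primal-dual active set strategies. arXiv:2607.26622.

\bibitem[Schmelzer and Stoll(2026)]{SS26}
Schmelzer, T. and Stoll, M. (2026). Goldfarb--Idnani revisited: Invariants, certificates, and the limits of guessing. arXiv:2608.30933.

\bibitem[Taylor et~al.(2016)]{TLT16}
Taylor, J., Loftus, J., and Tibshirani, R.~J. (2016). Inference in adaptive regression via the Kac--Rice formula. \emph{Ann. Statist.}, 44. arXiv:1308.3020.

\bibitem[Tian Harris et~al.(2016)]{THP16}
Tian Harris, X., Panigrahi, S., Markovic, J., Bi, N., and Taylor, J. (2016). Selective sampling after solving a convex problem. arXiv:1609.05609.

\bibitem[Tibshirani(1996)]{Tib96}
Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. \emph{J. Roy. Statist. Soc. B}, 58:267--288.

\bibitem[Tibshirani(2013)]{Tib13}
Tibshirani, R.~J. (2013). The lasso problem and uniqueness. \emph{Electron. J. Stat.}, 7:1456--1490.

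\bibitem[Ulbrich(2003)]{Ulb03}
Ulbrich, M. (2003). Semismooth Newton methods for operator equations in function spaces. \emph{SIAM J. Optim.}, 13:805--841.

\bibitem[Xiao and Zhang(2013)]{XZ13}
Xiao, L. and Zhang, T. (2013). A proximal-gradient homotopy method for the sparse least-squares problem. \emph{SIAM J. Optim.}, 23:1062--1091.

\bibitem[Zhou(2014)]{Zho14}
Zhou, Q. (2014). Monte Carlo simulation for Lasso-type problems by estimator augmentation. \emph{J. Amer. Statist. Assoc.}, 109:1495--1516.

\end{thebibliography}
\end{document}
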